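# Standard initialization drives deep networks away from flat minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a deep linear network, started close to the origin, finds a minimizer whose sharpness is within a constant factor of the smallest possible one, which is of the order of the depth $L$. We show that this regularization breaks down at the standard Gaussian initialization. For wide linear networks and any well-conditioned data, gradient flow converges to a minimizer of sharpness at least of order $L^2/\log L$, far above both the optimal and the initial sharpness. More generally, we prove convergence and a lower bound on the sharpness at every initialization scale, and show that its order cannot be improved in general. Consequently, gradient descent reaches the edge of stability even at learning rates of order $(\log L)/L^2$. The cause is geometric: throughout a large neighborhood of a Gaussian initialization, the forward and backward passes are nearly orthogonal, so every network there that fits the data is sharp. We prove this for ReLU networks too, and deduce sharpening that is superlinear in the depth.

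## 1 Introduction

Gradient descent with learning rate $\eta$ is stable only where the *sharpness* $S$, the top eigenvalue of the Hessian, is below $2/\eta$. In experiments, the sharpness rises during training until it meets this threshold, and the rise is stronger in deeper networks (Cohen et al., 2021). The rise is called *progressive sharpening*, and the regime that follows is the *edge of stability*. The analysis of the second phenomenon by Damian et al. (2023) takes the first as an assumption. It is therefore important to know how high the sharpness goes when no step size restrains it, that is, along gradient flow.

For linear networks with one output, Marion and Chizat (2024) showed that the least sharpness $S_{\min}$ of a minimizer is of order $L$. They also showed that gradient flow comes within a constant factor of $S_{\min}$, from a small or a residual initialization. As the initialization vanishes, this factor is at most $1+(\kappa-1)/L$, where $\kappa$ is the condition number of the data (Fang et al., 2026). These results suggest that gradient flow sharpens no more than it must. But "small" here means a scale that vanishes as depth and width grow. Marion and Chizat left open the cases of general scales, positive learning rates and nonlinear networks.

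We find that **at the standard scale, gradient flow sharpens far more than it must**. Let $\mathcal A$ be a collection of weight matrices with i.i.d. $\mathcal N(0,1/m)$ entries, where $m$ is the width.

**Theorem 1.** *Consider a linear network of depth $L$ with inputs in $\mathbb R^d$. Suppose that the data covariance has largest eigenvalue $1$ and condition number $\kappa<\infty$, and that the optimal regressor has norm $1$. There are $c,C>0$, depending only on $\kappa$, such that if $m\ge CL^3(d+\log L)$, the following holds with probability at least $1-e^{-cm/L^3}$. For every $\sigma>0$, gradient flow started at $\sigma\mathcal A$ converges to a global minimizer $\mathcal W^\sigma$, and*

$$
\frac{S(\mathcal W^\sigma)}{S_{\min}}\ \ge\ c\left(\sigma^{2L-2}+\frac{L}{\log(2+L\sigma^{-2L})}\right). \tag{1}
$$

The bound has three regimes at large depth.

- For fixed $\sigma<1$, it is of order $1/\log(1/\sigma)$, which diverges as $\sigma\to1$.
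- At the standard scale $\sigma=1$, it is of order $L/\log L$.
- For $\sigma>1$, it is exponential in $L$. Training is then lazy, and the sharpness is inherited from the initialization.

In the first two regimes the sharpness is produced by training. Theorem 4 shows that the order of the bound is attained there for a positive fraction of scales.

**Link with progressive sharpening.** At $\sigma=1$, the flattest minimizer has sharpness $O(L)$, the initialization $O(L^{3/2})$, and the trained network $\Omega(L^2/\log L)$. This happens even for white data. We deduce that **gradient descent must reach the edge of stability** whenever $\eta\gg(\log L)/L^2$, although stable minimizers exist for learning rates up to $2/S_{\min}\asymp1/L$.

**No flat minima near the initialization.** The output of a linear or ReLU network equals, at each layer, the inner product of the forward and backward passes. The sharpness instead depends on the product of their norms. A flat network that fits the data must therefore align the two passes. We show that **no small perturbation of Gaussian weights can do so**, however it is chosen. The proof applies Gordon's comparison inequality to all layers at once and reduces the question to a scalar recursion. It remains valid far outside the lazy regime.

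**ReLU networks.** We prove the same obstruction for ReLU networks at He initialization, uniformly over inputs and with only a polylogarithmic width requirement. For wide networks and positive labels, gradient flow takes the Gauss–Newton sharpness from $O(L)$ to $L^{1+c}$, although interpolators of sharpness $O(L)$ exist. For arbitrary labels, it either does so or makes almost no progress for a very long time. The exponent $c>0$ that we obtain is small.

**Organization of the paper.** Section 2 fixes the setting. Section 3 studies the landscape around the initialization. Sections 4 and 5 treat the dynamics of linear and ReLU networks. Proofs and further related work are in the Appendix.

## 2 Setting

**Model.** Let $L\ge4$ and $\mathcal W=(W_1,\dots,W_L)$, with $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices in $\mathbb R^{m\times m}$. The network computes

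$$a_0=x,\qquad a_k=\phi(W_ka_{k-1}),\qquad f(x)=W_La_{L-1},$$

where $\phi(t)=t$ (linear) or $\phi(t)=\sqrt2\,t_+$ (ReLU). The risk is $R(\mathcal W)=\frac1n\sum_i(y_i-f(x_i))^2$, and $R_0$ is its value at zero.

All entries of $\mathcal A=(A_1,\dots,A_L)$ are i.i.d. $\mathcal N(0,1/m)$. For the hidden layers, this is the Glorot scale in the linear case and, thanks to the factor $\sqrt2$, the He scale in the ReLU case. The first layer has the same variance as the others, as in the experiments of Marion and Chizat (2024), so the initial output is small.

Let $b_k$ be the gradient of $f(x)$ with respect to $W_ka_{k-1}$, computed by backpropagation, with $b_L=1$ and the convention $\phi'(0)=0$ for ReLU. Then

$$\nabla_kf=b_ka_{k-1}^\top,\qquad f(x)=\langle b_k,W_ka_{k-1}\rangle,\qquad K(x):=\|\nabla f(x)\|^2=\sum_{k=1}^L\|b_k\|^2\|a_{k-1}\|^2 .$$

For linear networks we write $f(x)=\langle w,x\rangle$. We assume that $\Sigma=\frac1n\sum_ix_ix_i^\top$ has extreme eigenvalues $1/\kappa$ and $1$, and denote by $w^\star\ne0$ the optimal regressor and by $\nu$ its norm. Theorem 1 of Marion and Chizat (2024) gives

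$$2L\nu^{2-2/L}/\kappa\le S_{\min}\le2L\nu^{2-2/L}. \tag{2}$$

For ReLU networks we use the Gauss–Newton sharpness $S^{\rm GN}$, the top eigenvalue of $\frac2n\sum_i\nabla f(x_i)\nabla f(x_i)^\top$. It equals $S$ at smooth interpolators, and satisfies $S^{\rm GN}\ge\frac2n\max_iK(x_i)$.

**Gradient flow.** We study $\dot{\mathcal W}=-\nabla R(\mathcal W)$. For ReLU networks, this means any absolutely continuous solution of $\dot{\mathcal W}\in-\partial R(\mathcal W)$, where $\partial$ is the Clarke subdifferential. Since $R$ is semialgebraic and locally Lipschitz, $\frac{d}{dt}R=-\|\dot{\mathcal W}\|^2$ almost everywhere (Davis et al., 2020, Section 5).

**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $r_k=\|W_k-A_k\|_{\rm op}$. The positive constants $c,C$ may change from line to line. They are absolute in Section 3 unless stated otherwise, depend on $\kappa$ in Section 4, and depend on the dataset in Section 5. The same convention applies to the corresponding proofs.

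## 3 Estimates of the sharpness around the initialization

Consider first a linear network and a unit input $x$. Define unit vectors $\hat a_k,\hat b_k$ and gains $\lambda_k,\mu_k\ge0$ by

$$\hat a_0=x,\quad W_k\hat a_{k-1}=\lambda_k\hat a_k,\qquad\quad \hat b_L=1,\quad W_{k+1}^\top\hat b_{k+1}=\mu_k\hat b_k .$$

When a gain vanishes, the next unit vector is arbitrary. The following lemma contains all the probability needed in the linear case.

**Lemma 1.** *Let $0<\varepsilon<1$, $m\ge C\varepsilon^{-2}(d+\log L)$ and $\rho_k=r_k+4\varepsilon$. With probability at least $1-e^{-cm\varepsilon^2}$, for every $\mathcal W$ and every unit $x$, there are $U_k,V_k\in[0,1]$ with $U_0=V_L=0$ such that, for $1\le k\le L-1$,*

$$U_k^2+\Big(\lambda_k-\sqrt{1-U_k^2}\Big)^2\le(U_{k-1}+\rho_k)^2, \tag{3}$$

$$V_k^2+\Big(\mu_k-\sqrt{1-V_k^2}\Big)^2\le(V_{k+1}+\rho_{k+1})^2, \tag{4}$$

$$|\langle\hat a_k,\hat b_k\rangle|\le U_k+V_k+\varepsilon. \tag{5}$$

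*Moreover, for each $j\ge1$, the gains of any unit vector sent through $A_{j+1},\dots,A_{L-1}$ satisfy (3) for $k>j$, with $\rho_k=4\varepsilon$ and some sequence starting from $U_j=1$.*

One may read $U_k$ as the part of the forward pass that the perturbation controls, the rest being fresh noise. By (3), keeping $U_k$ large either requires large perturbations or shrinks the signal by about $U_k^2/2$ per layer. A network that fits the data cannot let its signal vanish.

We apply the lemma with $\varepsilon=\varepsilon_0L^{-3/2}$, where $\varepsilon_0\le1/32$ depends only on $\kappa$ and is fixed in Appendix B.4. This is the origin of the width condition in Theorem 1. We call $\mathcal E$ the resulting event. **All our results on linear networks hold deterministically on $\mathcal E$.**

**Theorem 2.** *On $\mathcal E$, for every $\mathcal W$ and every unit $x$, with $z=(1+L\|\mathcal W-\mathcal A\|)^{2/3}$:*

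*(i) if $\|\mathcal W-\mathcal A\|\le\frac1{8L}$, then $K(x)\ge L/16$ and $\|w\|\le2/\sqrt L$. At $\mathcal W=\mathcal A$, $\|w\|\le20\varepsilon_0/\sqrt L$;*

*(ii) if $f(x)\ne0$, then $\displaystyle K(x)\ge\frac{c\,L^2f(x)^2}{z+z^3/L^2+\log_+\frac1{Lf(x)^2}}$;*

*(iii) $K(x)\ge c\,L^2\|w\|^2/z^3$.*

At a minimizer the Hessian is $2J^\top\Sigma J$, where $J$ is the Jacobian of $w$. Hence $S\ge2K(x)/\kappa$ for all unit $x$. For $\nu=1$, part (ii) then shows that a minimizer at distance $\ell\in[1/L,\sqrt L]$ from $\mathcal A$ satisfies

$$S\ \ge\ (c/\kappa)\,L^{4/3}\ell^{-2/3}.$$

To reach sharpness $O(L)$, any algorithm must travel a distance of order $\sqrt L$.

For ReLU networks, a perturbation can also change the activation patterns. The obstruction persists nonetheless.

**Theorem 3.** *Consider a ReLU network and let $\alpha=1/162$. With probability at least $1-CLe^{-\sqrt m/2}$, for every $x\in\mathbb R^d$ and every $\mathcal W$ such that*

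$$\tau:=\frac1L\sum_{k=1}^Lr_k+\frac1L+m^{-1/4}\le1,$$

*we have $K(x)\ge c\,L\,\tau^{-\alpha}f(x)^2$.*

The proof uses Gordon's inequality twice. The first application shows that, in most layers, all perturbed forward passes point in almost the same direction, which nearly fixes the activation patterns. The second shows that the backward pass cannot stay aligned with that direction.

## 4 Analysis of gradient flow for linear networks

By homogeneity, training from $\sigma\mathcal A$ with target $w^\star$ is, up to rescaling weights and time, training from $\mathcal A$ with target $\sigma^{-L}w^\star$. The ratio $S/S_{\min}$ is unchanged. We therefore start from $\mathcal A$ and let $\nu=\sigma^{-L}$ be arbitrary.

Theorem 2 enters twice. It makes gradients large, so the risk is minimized along a short path. The endpoint of that path is then close to $\mathcal A$, and so it is sharp.

**Lemma 2.** *On $\mathcal E$, consider either gradient flow from $\mathcal A$, in which case set $\eta=0$, or gradient descent from $\mathcal A$ with learning rate $\eta$, assumed to satisfy*

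$$R(\mathcal W_t)-R(\mathcal W_{t+1})\ge\tfrac{\eta}{200}\|\nabla R(\mathcal W_t)\|^2\quad\text{for all }t. \tag{6}$$

*The trajectory has finite length $\mathcal L$ and converges to a global minimizer. Either $\mathcal L\le\frac1{8L}$, or $L\nu^2\ge c$ and*

$$(1+L\mathcal L)^{2/3}\le C\big(T+(\eta L^2\nu^2)^{1/3}\big)e^{CT/L},\qquad T:=\log(2+L\nu^2).$$

Theorem 1 follows from this lemma and Theorem 2. At the standard scale we obtain more.

**Corollary 1.** *Let $\sigma=\nu=1$. On $\mathcal E$,*

$$S_{\min}\le2L,\qquad S(\mathcal A)\le CL^{3/2},\qquad S(\mathcal W^1)\ge c\,L^2/\log L .$$

*For every $\eta\ge C(\log L)/L^2$, the polygonal path of gradient descent started at $\mathcal A$ contains a point where $S>1.99/\eta$.*

Any number below $2$ can replace $1.99$, with different constants. For $(\log L)/L^2\ll\eta\ll L^{-3/2}$, gradient descent starts well inside the stable region, and that region contains minimizers. It is still driven to the boundary.

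Our next result is a converse to (1).

**Theorem 4.** *Let $d=1$ and parameterize the scale by $\theta=\log(L\sigma^{-2L})$. There is an absolute constant $M>1$ such that, on $\mathcal E$, for every $\theta_0\in[1,L/M]$,*

$$c\,\frac L\theta\le\frac{S(\mathcal W^\sigma)}{S_{\min}}\le C\,\frac L\theta$$

*for a fraction at least $c$ of the values $\theta\in[\theta_0,M\theta_0]$.*

Taking $\theta_0=\log L$ gives sharpness of exact order $L^2/\log L$ at scales $\sigma=1-O((\log L)/L)$. Taking $\theta_0$ proportional to $L$ gives sharpness of order $L$ at scales that vanish with neither depth nor width.

## 5 Analysis of gradient flow for ReLU networks

**Theorem 5.** *Fix a dataset with nonzero, pairwise non-parallel inputs and $R_0>0$. Let $L\to\infty$ with $m\ge L^9$.*

*(i) We have $\mathbb E\,S^{\rm GN}(\mathcal A)\le CL$, and some interpolating network has $S^{\rm GN}\le CL$.*

*With probability tending to one, every gradient flow started at $\mathcal A$ satisfies the following.*

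*(ii) At every time $t\le cL$ at which $R\le0.99R_0$, we have $S^{\rm GN}\ge cL\big(\frac{L}{1+t}\big)^{\alpha/2}$.*

*(iii) If all labels are positive, then $S^{\rm GN}\ge L^{1+\alpha/3}$ at some finite time.*

Part (ii) covers arbitrary labels. To keep a sharpness of order $L$, gradient flow must spend a time of order $L$ without gaining one percent of the risk. For comparison, the time scale associated with that sharpness is $1/L$. Part (iii) makes no assumption on the trajectory.

## 6 Conclusion

The flatness of the minimizers selected by gradient flow does not extend from small initializations to standard ones. Near Gaussian weights, a deep network can only produce outputs of order one by amplifying its forward or backward pass, and training does so before it has moved far. This mechanism for progressive sharpening grows with depth and does not need difficult data.

Several questions remain open. We prove an upper bound matching (1) only for $d=1$ and a positive fraction of scales. For ReLU networks, the exponent $\alpha$ is not optimized, the result concerns the Gauss–Newton sharpness, and we do not prove convergence of the flow.

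---

# Appendix

**Organization of the Appendix.** Appendix A collects general tools, Appendix B proves the results of the main text, and Appendix C discusses further related work.

## A Technical lemmas

We use Gordon's inequality in the following form (Gordon, 1985; see also Thrampoulidis et al., 2015). Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EX_{ij}X_{i'j'}$, with equality when $i=i'$. Then, for any deterministic array $\psi$, the variable $\min_i\max_j(Y_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}+\psi_{ij})$. By approximation with finite nets, this extends to continuous processes on compact index sets.

**Lemma 3.** *Let $G_1,\dots,G_N$ be independent matrices, of any sizes, with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\chi_k$ and $\xi_k$ be independent $\mathcal N(0,I/m)$ vectors in the target and source spaces of $G_k$. Let $\mathcal C$ be a semialgebraic set of tuples $(u_k,v_k,r_k)_{k\le N}$ with $\|u_k\|\le1$, and let $\varepsilon>0$. The probability that some tuple in $\mathcal C$ satisfies*

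$$\|G_ku_k-v_k\|\le r_k\quad\text{for all }k$$

*is at most $Ne^{-m\varepsilon^2/2}$ plus the probability that some tuple in $\mathcal C$ satisfies the auxiliary constraints*

$$\big\|\,\|u_k\|\chi_k-v_k\big\|\le r_k+\varepsilon+|\langle\xi_k,u_k\rangle|\quad\text{for all }k.$$

*Proof.* A semialgebraic set is an increasing union of compact sets, so we may assume that $\mathcal C$ is compact. Let $\gamma_k$ be independent $\mathcal N(0,1/m)$ variables. For a tuple in $\mathcal C$ and vectors $q_k$ of norm at most one, set

$$Y=\sum_k\big(\langle q_k,G_ku_k\rangle+\gamma_k\|u_k\|\|q_k\|\big),\qquad X=\sum_k\big(\|u_k\|\langle\chi_k,q_k\rangle+\|q_k\|\langle\xi_k,u_k\rangle\big),$$

and $\psi=-\sum_k(\langle q_k,v_k\rangle+(r_k+\varepsilon)\|q_k\|)$. For two choices of the indices,

$$m\,\mathbb E(YY'-XX')=\sum_k\big(\|u_k\|\|u_k'\|-\langle u_k,u_k'\rangle\big)\big(\|q_k\|\|q_k'\|-\langle q_k,q_k'\rangle\big)\ge0,$$

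with equality when the tuples coincide. Hence

$$\mathbb P\big(\min_{\mathcal C}\max_q(Y+\psi)\le0\big)\le\mathbb P\big(\min_{\mathcal C}\max_q(X+\psi)\le0\big).$$

The maximum on the left equals $\sum_k(\|G_ku_k-v_k\|+\gamma_k\|u_k\|-r_k-\varepsilon)_+$. It vanishes if the original constraints hold and all $\gamma_k\le\varepsilon$. The maximum on the right is computed in the same way, and its vanishing implies the auxiliary constraints. ∎

We always take $\mathcal C$ to be the set of tuples violating a desired conclusion. It then suffices to derive that conclusion from the auxiliary constraints, on an event of high probability.

**Lemma 4.** *Suppose that $\lambda_k,\rho_k\ge0$ and $U_k\in[0,1]$ satisfy (3) for $1\le k\le N$. Set $\delta_k=\lambda_k-\sqrt{1-U_k^2}$.*

*(a) Both $U_k$ and $|\lambda_k-1|$ are at most $U_{k-1}+\rho_k$. If $U_0=0$, then $\sum\delta_k^2\le\sum(2U_{k-1}\rho_k+\rho_k^2)$.*

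*(b) If $U_0=0$ and $\sum\rho_k\le\frac1{4\sqrt N}$, then $\lambda_1\cdots\lambda_k\in[\frac12,2]$ for all $k\le N$.*

*(c) $\lambda_kU_k^2\le(1-U_k^2/6)(U_{k-1}+\rho_k)^2$.*

*(d) For all $H>0$, $\ \lambda_k^2(1+HU_k^2)\le(1+1/H)^2(1+H^2\rho_k^2)(1+HU_{k-1}^2)$.*

*Proof.* (a) The left side of (3) equals $1+\lambda_k^2-2\lambda_k\sqrt{1-U_k^2}\ge(\lambda_k-1)^2$, and it is also at least $U_k^2$. The last claim follows by summing (3).

(b) Let $s=\sum\rho_k$. By (a), $U_k\le\sum_{j\le k}\rho_j$, and so $\sum\delta_k^2\le s^2$. Therefore $\sum|\lambda_k-1|\le\sum(U_k^2+|\delta_k|)\le Ns^2+\sqrt Ns<1/2$.

(c) Assume $U_k>0$. Since $\delta_k\le U_k^2/3+5\delta_k^2/(6U_k^2)$, we have

$$\lambda_k\le1-U_k^2/2+\delta_k\le(1-U_k^2/6)(1+\delta_k^2/U_k^2).$$

Multiply by $U_k^2$ and use (3).

(d) Put $e=\lambda_k\sqrt{1-U_k^2}-1$. The left side of (3) equals $e^2+\lambda_k^2U_k^2$. Using $(1+e)^2\le1+1/H+(1+H)e^2$,

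$$\lambda_k^2(1+HU_k^2)=(1+e)^2+(1+H)\lambda_k^2U_k^2\le(1+1/H)\big(1+H(U_{k-1}+\rho_k)^2\big).$$

Conclude with $(U_{k-1}+\rho_k)^2\le(1+1/H)(U_{k-1}^2+H\rho_k^2)$. ∎

In the next two lemmas, norms and inner products of random variables are those of $L^2$.

**Lemma 5.** *Let $Z,Z'$ be independent standard Gaussian variables. Let $h\in L^2$ with $h_+\ne0$, and set $a=h_+/\|h_+\|$ and $U=|\langle a,Z'\rangle|$. Then $\|h-Z\|^2\ge U^2+cU^3$.*

*Proof.* Let $D=\mathbf 1_{h>0}$. Where $D=1$, $h$ is a multiple of $a$. Where $D=0$, we have $(h-Z)^2\ge Z_+^2$. Thus

$$\|h-Z\|^2\ge\mathbb E[DZ^2]-\langle a,Z\rangle^2+\mathbb E[(1-D)Z_+^2]=\tfrac12+\mathbb E[DZ_-^2]-\langle a,Z\rangle^2 .$$

Write $(\langle a,Z\rangle,\langle a,Z'\rangle)=s(\cos\beta,\sin\beta)$ with $s\in[0,1]$. Changing the sign of $Z'$ if needed, we may take $\beta\in[0,\pi]$, and then $\beta\ge U$. Let $Y=Z\cos\beta+Z'\sin\beta$. Since $a\ge0$ and $a=Da$, we have $\langle a,Z\rangle^2+U^2=s^2$ and $s=\langle a,Y\rangle\le\|DY_+\|$. Consequently,

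$$\|h-Z\|^2-U^2\ge\mathbb E Y_+^2-\mathbb E(Y_+^2-Z_-^2)_+=\mathbb E\min(Y_+^2,Z_-^2).$$

When the polar angle of $(Z,Z')$ lies in $\frac\pi2+[\frac\beta3,\frac{2\beta}3]$, both $Y_+$ and $Z_-$ are at least $\sin(\beta/3)\sqrt{Z^2+Z'^2}$. The last expectation is therefore at least $c\beta^3$. ∎

**Lemma 6.** *Let $\zeta,\chi,\xi$ be independent $\mathcal N(0,I_m/m)$ vectors. With probability at least $1-e^{-\sqrt m/2}$, the triple is **regular**, in the following sense. There is a probability space carrying a uniform index $I\in\{1,\dots,m\}$ and mutually independent standard Gaussian variables $\bar\zeta,\bar\chi,\bar\xi$ such that, under the isometry $v\mapsto\sqrt m\,v_I$ of $\mathbb R^m$ into $L^2$, the vectors $\zeta,\chi,\xi$ are within $Cm^{-1/4}$ of $\bar\zeta,\bar\chi,\bar\xi$.*

*Proof.* Consider the 2-Wasserstein distance between $\mathcal N(0,I_3)$ and the empirical law of the points $\sqrt m(\zeta_i,\chi_i,\xi_i)$. Its square has expectation at most $Cm^{-1/2}$ (Fournier and Guillin, 2015, Theorem 1). The distance is a 1-Lipschitz function of $(\zeta,\chi,\xi)$. By Gaussian concentration, it exceeds its mean by $m^{-1/4}$ with probability at most $e^{-\sqrt m/2}$. An optimal coupling gives the required space. ∎

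The isometry commutes with taking positive parts and with masking coordinates.

## B Proofs

### B.1 Proof of Lemma 1

Fix $k$. The forward pass up to layer $k$ and the backward pass down to layer $k$ satisfy

$$\|A_j\hat a_{j-1}-\lambda_j\hat a_j\|\le r_j\quad(j\le k),\qquad\|A_{j+1}^\top\hat b_{j+1}-\mu_j\hat b_j\|\le r_{j+1}\quad(j\ge k).$$

Each matrix occurs exactly once, so Lemma 3 applies. Index the auxiliary Gaussian vectors by the layer in which they live. The auxiliary constraints are

$$\|\chi_j-\lambda_j\hat a_j\|\le r_j+\varepsilon+|\langle\xi_{j-1},\hat a_{j-1}\rangle|,\qquad\|\chi_j'-\mu_j\hat b_j\|\le r_{j+1}+\varepsilon+|\langle\xi'_{j+1},\hat b_{j+1}\rangle| .$$

Outside an event of probability $CLe^{-cm\varepsilon^2}$, three properties hold:

- the vectors $\xi_0\in\mathbb R^d$ and $\xi_L'\in\mathbb R$ have norm at most $\varepsilon$;
- all other auxiliary vectors have norm within $\varepsilon$ of $1$;
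- the two vectors in each hidden layer have cosine at most $\varepsilon$ in absolute value.

Let $U_j$ be the distance from $\hat a_j$ to the line $\mathbb R\chi_j$, and $V_j$ the distance from $\hat b_j$ to $\mathbb R\chi_j'$. Set $U_0=V_L=0$. Then $|\langle\xi_{j-1},\hat a_{j-1}\rangle|\le U_{j-1}+2\varepsilon$, so

$$1+\lambda_j^2-2\lambda_j\sqrt{1-U_j^2}\le\big\|\chi_j/\|\chi_j\|-\lambda_j\hat a_j\big\|^2\le(U_{j-1}+\rho_j)^2 .$$

This is (3) for $j\le k$, and (4) for $j\ge k$ follows in the same way. The near-orthogonality of $\chi_k$ and $\chi_k'$ gives (5) at layer $k$.

The existence of such numbers $U_j,V_j$ is a semialgebraic property of the tuple. By Lemma 3 and a union bound, with the stated probability, every network and input admit such sequences $(U_j^{(k)})_{j\le k}$ and $(V_j^{(k)})_{j\ge k}$ for every $k$.

Now set $U_j=\max_{k\ge j}U_j^{(k)}$ and $V_j=\max_{k\le j}V_j^{(k)}$. If $k$ attains the first maximum, then $U_{j-1}^{(k)}\le U_{j-1}$, so (3) is preserved. The same holds for (4) and (5).

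For the last claim, apply the forward argument to $A_{j+1},\dots,A_{L-1}$, starting from $|\langle\xi_j,\hat a_j\rangle|\le1+\varepsilon$. ∎

### B.2 Proof of Theorem 2

Let $\ell=1/L+\|\mathcal W-\mathcal A\|=z^{3/2}/L$. Then

$$\Big(\sum\rho_k^2\Big)^{1/2}\le\|\mathcal W-\mathcal A\|+4\varepsilon_0/L\le\ell .$$

Lemma 4 also applies to (4), with the order of the layers reversed. Since $f(x)=\langle a_k,b_k\rangle$, inequality (5) and Lemma 4(a) give

$$|f(x)|\le\|a_k\|\|b_k\|\Big(\varepsilon+\sum_{j=1}^L\rho_j\Big)\le2\sqrt L\,\ell\,\|a_k\|\|b_k\|. \tag{7}$$

**First statement.** Here $\sum\rho_k\le\frac1{4\sqrt L}$. By Lemma 4(b), all $\|a_k\|$ and $\|b_k\|$ lie in $[\frac12,2]$. This gives $K(x)\ge L/16$. The bounds on $\|w\|$ follow from the first inequality in (7).

**Second statement.** Let $\mathcal U=\sum U_k^2$. By Lemma 4(a), $\sum\delta_k^2\le2\ell\sqrt{\mathcal U}+\ell^2$. Since $\log\lambda_k\le\lambda_k-1\le-U_k^2/2+\delta_k$,

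$$\log\|a_{L-1}\|\le-\mathcal U/2+\sqrt{2L\ell}\;\mathcal U^{1/4}+\sqrt L\,\ell .$$

Young's inequality gives $\sqrt{2L\ell}\,\mathcal U^{1/4}\le\mathcal U/4+Cz$ and $\sqrt L\,\ell\le z+\ell^2$. Next, $\|b_{L-1}\|\le1+\ell\le2L\ell$ by Lemma 4(a), so (7) yields $\|a_{L-1}\|\ge\sqrt L|f(x)|/(4z^3)$. Therefore

$$\mathcal U\le C\Gamma,\qquad\Gamma:=z+\ell^2+\log_+\frac1{Lf(x)^2}.$$

By symmetry, $\sum V_k^2\le C\Gamma$. As $\lambda_k\le2+\rho_k$, we have for $k<L$

$$\frac{|f(x)|}{\|\nabla_kf\|}=\lambda_k|\langle\hat a_k,\hat b_k\rangle|\le2(U_k+V_k+\varepsilon)+\rho_k .$$

The squares of these ratios sum to at most $C\Gamma$. By Cauchy–Schwarz, $K(x)\ge(L-1)^2f(x)^2/(C\Gamma)$.

**Third statement.** We must show that $K(x)\ge c\|w\|^2/\ell^2$, and may assume $w\ne0$. Let $N=\lfloor1/(4\ell)\rfloor\le L/4$. If $N<4$, then $\ell>1/16$. Since $\|W_1\|_{\rm op}\le1+\ell$, the bound $K(x)\ge\|b_1\|^2\ge\|w\|^2/(1+\ell)^2$ suffices.

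Suppose $N\ge4$. Then $\sum_{k\le N}\rho_k\le\frac1{4\sqrt N}$, so $\|a_k\|\in[\frac12,2]$ for $k\le N$ and every unit input. The $b_k$ do not depend on the input, so it is enough to prove

$$\sum_{k\le N}\|b_k\|^2\ge cN^2\|w\|^2. \tag{8}$$

Lemma 1 at the input $w/\|w\|$ gives

$$\|w\|\le2\|b_k\|(V_k+N^{-1/2}),\qquad V_k\le V_j+N^{-1/2}\qquad(k\le j\le N).$$

Let $i=\lfloor N/2\rfloor$. If $V_i\le2N^{-1/2}$, then $\|b_k\|\ge\sqrt N\|w\|/8$ for all $k\le i$, and (8) follows.

Otherwise, $V_k\ge N^{-1/2}$ for $i\le k\le N$. For these $k$, define

$$B_k=\|b_k\|V_k^2\prod_{i<j\le k}(1+\sqrt N\rho_j)^2 .$$

The product is at most $2$, and $B_i\ge2\|w\|/(3\sqrt N)$. Lemma 4(c) gives $B_k\le(1-V_k^2/6)B_{k+1}$, hence

$$\frac1{B_k}-\frac1{B_{k+1}}\ge\frac{V_k^2}{6B_k}\ge\frac1{12\|b_k\|}.$$

Summing, $\sum_{k=i}^{N-1}\|b_k\|^{-1}\le18\sqrt N/\|w\|$. Jensen's inequality gives (8). ∎

### B.3 Proof of Theorem 3

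Let $\varepsilon=m^{-1/4}$, and let $\operatorname{avg}$ denote the average over $2\le k\le L-1$. Whenever $a_{L-1}\ne0$, set

$$\hat a_k=a_k/\|a_k\|,\qquad h_k=W_k\hat a_{k-1},\qquad D_k=\operatorname{diag}(\mathbf 1_{h_k>0}).$$

**Reference pass.** Fix a deterministic unit vector $e_0\in\mathbb R^d$. Define $\zeta_k=A_ke_{k-1}$ and $e_k=(\zeta_k)_+/\|(\zeta_k)_+\|$, taking a fixed unit vector if $(\zeta_k)_+=0$. The $\zeta_k$ are independent $\mathcal N(0,I/m)$ vectors. Conditionally on them, the restrictions $G_k$ of $A_k$ to $e_{k-1}^\perp$ are independent Gaussian matrices.

We apply Lemma 3 conditionally on the $\zeta_k$, once to the $G_k$ and once to their transposes. Each time, we name the auxiliary vectors so that $\chi_k$ lives in the target space of $G_k$ and $\xi_k$ lives in $e_k^\perp$. We extend $\xi_k$ to an $\mathcal N(0,I_m/m)$ vector by an independent component along $e_k$, and add independent vectors where one is missing at an end layer.

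By Lemma 6, we may assume that all triples $(\zeta_k,\chi_k,\xi_k)$ are regular, and compute in $L^2$ at each layer. In particular, $e_k$ is within $C\varepsilon$ of $\sqrt2(\bar\zeta_k)_+$, and $|\langle\xi_k,e_k\rangle|\le C\varepsilon$.

**Forward pass.** Let $s_k=\|h_k-\zeta_k\|$. We claim that, whenever $a_{L-1}\neq0$ and $\tau\le1$,

$$\operatorname{avg}s_k\le C\tau^{1/9}, \tag{9}$$

$$\|a_{L-1}\|\ge1-CL\Big(\sum_jr_j+L\varepsilon\Big)\quad\text{if }x=e_0. \tag{10}$$

Let $\vartheta_k$ be the angle between $\hat a_k$ and $e_k$, and $\hat a_k^\perp$ the projection of $\hat a_k$ on $e_k^\perp$. The network satisfies $\|G_k\hat a_{k-1}^\perp-(h_k-\zeta_k\cos\vartheta_{k-1})\|\le r_k$. By Lemma 3, it suffices to prove the claims under the constraints

$$\|h_k-\zeta_k\cos\vartheta_{k-1}-\chi_k\sin\vartheta_{k-1}\|\le r_k+\varepsilon+|\langle\xi_{k-1},\hat a_{k-1}^\perp\rangle| .$$

Set

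$$Z_k=\bar\zeta_k\cos\vartheta_{k-1}+\bar\chi_k\sin\vartheta_{k-1},\qquad u_k=\|h_k-Z_k\|,\qquad U_k=|\langle\bar\xi_k,\hat a_k\rangle|\le1 .$$

The variable $Z_k$ is standard Gaussian and independent of $\bar\xi_k$. Lemma 5 gives, for $k\ge2$,

$$U_k^2+cU_k^3\le u_k^2\le(U_{k-1}+r_k+C\varepsilon)^2. \tag{11}$$

Since $U_k\le1$, this implies $cU_k^3\le U_{k-1}^2-U_k^2+C(r_k+\varepsilon)$. Summing gives $\operatorname{avg}U_k^3\le C\tau$, and so $\operatorname{avg}u_k\le C\tau^{1/3}$.

The vector $\hat a_k$ is within $2\sqrt2\,u_k$ of the unit vector $\sqrt2(Z_k)_+$. With $\vartheta=\vartheta_{k-1}$, the arc-cosine formula (Cho and Saul, 2009) reads

$$2\,\mathbb E[(Z_k)_+(\bar\zeta_k)_+]=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi\ge\cos\vartheta+c\vartheta^3 .$$

Hence $\cos\vartheta_k\ge\cos\vartheta_{k-1}+c\vartheta_{k-1}^3-C(u_k+\varepsilon)$. Summing again, $\operatorname{avg}\vartheta_{k-1}^3\le C\tau^{1/3}$. As $s_k\le\vartheta_{k-1}+u_k+C\varepsilon$, we obtain (9).

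If $x=e_0$, then (11) also holds for $k=1$ with $U_0=0$. Thus $u_k\le\sum_jr_j+CL\varepsilon$ for all $k$. The gain $\|\phi(h_k)\|$ of layer $k$ is at least $1-\sqrt2u_k$, which proves (10).

**Backward pass.** We may assume $f(x)\ne0$, so that $\hat b_k=b_k/\|b_k\|$ is defined. Let $\omega_k=(s_k+\varepsilon)^{1/6}+r_k$. We claim that

$$\operatorname{avg}|\langle\zeta_k,\hat b_k\rangle|\le C\big(\operatorname{avg}\omega_k+1/L\big)^{1/6}+C\operatorname{avg}\omega_k. \tag{12}$$

For $2\le k\le L-2$, let $t_k=W_{k+1}^\top\hat b_{k+1}$, so that $D_kt_k$ is a multiple of $\hat b_k$. The component of $t_k$ along $e_k$ is within $r_{k+1}$ of $\langle\zeta_{k+1},\hat b_{k+1}\rangle$. Its projection on $e_k^\perp$ is within $r_{k+1}$ of $G_{k+1}^\top\hat b_{k+1}$.

Apply Lemma 3 to these last constraints, treating the $h_k$, and thus the masks $D_k$, as free variables. It suffices to prove (12) when $D_k\hat b_k=\hat b_k$, $D_kt_k\in\mathbb R\hat b_k$, and

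$$\big\|t_k-\langle\zeta_{k+1},\hat b_{k+1}\rangle e_k-\xi_k\big\|\le|\langle\chi_{k+1},\hat b_{k+1}\rangle|+2r_{k+1}+C\varepsilon. \tag{13}$$

At layer $k$, let $\bar D=\mathbf 1_{\bar\zeta_k>0}$. The variables

$$F_1=\sqrt2\bar D\bar\zeta_k,\qquad F_2=\sqrt2\bar D\bar\xi_k,\qquad F_3=\sqrt2\bar D\bar\chi_k$$

are orthonormal. The masks $D_k$ and $\bar D$ can differ only where $|\bar\zeta_k|\le|h_k-\bar\zeta_k|$. For every $v>0$, this set has measure at most $v+C(s_k+\varepsilon)^2/v^2$, hence at most $C(s_k+\varepsilon)^{2/3}$. By Cauchy–Schwarz, replacing $\bar D$ by $D_k$ changes each $F_i$ by $O(\omega_k)$. For the same reason, $D_ke_k=F_1+O(\omega_k)$.

Let $P_k=\langle\hat b_k,F_1\rangle$ and $Q_k=|\langle\hat b_k,F_3\rangle|$. Since $D_k\hat b_k=\hat b_k$,

$$\sqrt2\langle\zeta_k,\hat b_k\rangle=P_k+O(\omega_k),\qquad\sqrt2|\langle\chi_k,\hat b_k\rangle|=Q_k+O(\omega_k).$$

Multiply the vector in (13) by $\sqrt2D_k$. We find that $P_{k+1}F_1+F_2$ is within $Q_{k+1}+C(\omega_k+\omega_{k+1})$ of the line $\mathbb R\hat b_k$. Since its norm is at least one, the component of $\hat b_k$ orthogonal to it obeys the same bound. With

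$$H_k=\frac{\langle\hat b_k,F_1-P_{k+1}F_2\rangle}{\sqrt{1+P_{k+1}^2}},$$

and because $Q_k^2+H_k^2\le1$, this gives

$$Q_k^2+H_k^2\le Q_{k+1}^2+C(\omega_k+\omega_{k+1}).$$

Therefore $\sum H_k^2\le1+C\sum\omega_k$. Expanding $F_1$ along $P_{k+1}F_1+F_2$ and $F_1-P_{k+1}F_2$, we also get

$$|P_k|\le\frac{|P_{k+1}|}{\sqrt{1+P_{k+1}^2}}+|H_k|\le|P_{k+1}|-\tfrac14|P_{k+1}|^3+|H_k| .$$

Thus $\sum|P_k|^3\le C+4\sum|H_k|$. Jensen's inequality now proves (12).

**Conclusion.** With the stated probability, (9), (10) and (12) hold for the true network, for all weights and inputs to which they apply. By (9), $\operatorname{avg}\omega_k\le C\tau^{1/54}$. Hence

$$\operatorname{avg}\frac{|f(x)|}{\|\nabla_kf\|}=\operatorname{avg}|\langle\hat b_k,h_k\rangle|\le\operatorname{avg}\big(|\langle\hat b_k,\zeta_k\rangle|+s_k\big)\le C\tau^{1/324}.$$

By Jensen's inequality, $K(x)\ge cL\tau^{-1/162}f(x)^2$. ∎

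### B.4 Proof of Lemma 2

Write $\|v\|_\Sigma^2=v^\top\Sigma v$, and set

$$E=\|w-w^\star\|_\Sigma^2,\qquad E_\star=\|w^\star\|_\Sigma^2\le\nu^2,\qquad p=E_\star-E,\qquad g=\Sigma(w^\star-w).$$

Then $E$ is the excess risk, $E/\kappa\le\|g\|^2\le E$, and $\|\nabla R\|=2\|g\|\sqrt{K(g/\|g\|)}$ when $g\neq0$. In this proof, $z=(1+L\cdot\text{length traveled})^{2/3}$. The bounds of Theorem 2 remain true with this larger value of $z$.

**Initial phase.** While the length is at most $\frac1{8L}$, Theorem 2(i) gives $\|\nabla R\|\ge c\sqrt{LE}$. If the length never exceeds $\frac1{8L}$, the trajectory converges to a critical point, and $E=0$ there.

Otherwise, let $t_1$ be the first time at which the length is at least $\frac1{8L}$. Before $t_1$, $\sqrt E$ decreases by at least $c\sqrt L$ per unit length, for the flow and, by (6), for gradient descent. So

$$\sqrt{E(t_1)}\le\sqrt{E(0)}-2c_1/\sqrt L,$$

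where $c_1>0$ depends only on $\kappa$. We now fix $\varepsilon_0=\min(1/32,c_1/20)$. By Theorem 2(i), $\sqrt{E(0)}\le\sqrt{E_\star}+c_1/\sqrt L$. It follows that

$$LE_\star\ge c_1^2,\qquad E(0)\le4E_\star,\qquad p(t)\ge p_1:=c_1\sqrt{E_\star/L}\quad\text{for }t\ge t_1 .$$

By (6), a step of gradient descent has squared length at most $200\eta E(0)$. Hence $z(t_1)\le C+C(\eta L^2E_\star)^{1/3}$.

**Lower bound on the gradient.** Let $t\ge t_1$ and $E>0$. Note that $2\langle g,w\rangle=p-\|w\|_\Sigma^2$.

- If $\|w\|_\Sigma^2\le p/2$, then $\langle g,w\rangle\ge p/4$, so $f(g/\|g\|)\ge c_1/(4\sqrt L)$. The logarithm in Theorem 2(ii) is then bounded, and $\|\nabla R\|\ge cLp/\sqrt{z+z^3/L^2}$.
- Otherwise $\|w\|^2\ge p/2$, and Theorem 2(iii) gives $\|\nabla R\|\ge cL\sqrt{pE}/z^{3/2}$.

In both cases,

$$\frac{L}{\sqrt z\,\|\nabla R\|}\le\frac Cp+Cz\left(\frac1{Lp}+\frac1{\sqrt{p(E_\star-p)}}\right). \tag{14}$$

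**Gradient flow.** The length increases by $dp/\|\nabla R\|$, so $dz/dp$ is at most the right side of (14). Moreover,

$$\int_{p_1}^{E_\star}\frac{dp}p\le CT,\qquad\int_0^{E_\star}\frac{dp}{\sqrt{p(E_\star-p)}}=\pi .$$

Grönwall's lemma gives $z\le CTe^{CT/L}$.

**Gradient descent.** Let $\Delta_t$ be the length of step $t\ge t_1$. Suppose first that $p(t+1)\le2p(t)$. By concavity and (6),

$$z(t+1)-z(t)\le\frac{L\Delta_t}{\sqrt{z(t)}}\le\frac{200L\,(p(t+1)-p(t))}{\sqrt{z(t)}\,\|\nabla R(\mathcal W_t)\|}.$$

Up to a constant, this is at most the integral of the right side of (14) over $[p(t),p(t+1)]$, with $z$ frozen at $z(t)$.

If $p(t+1)>2p(t)$, we use instead

$$z(t+1)-z(t)\le(L\Delta_t)^{2/3}\le C\big(\eta L^2p(t+1)\big)^{1/3}.$$

Along these steps, $p(t+1)$ grows geometrically and stays below $E_\star$. Their contributions therefore sum to at most $C(\eta L^2E_\star)^{1/3}$. The discrete Grönwall lemma gives the announced bound.

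In both cases the length is finite, so the trajectory converges to a critical point. By (14), $E=0$ there. ∎

### B.5 Proof of Theorem 1

Apply Lemma 2 with $\nu=\sigma^{-L}$. It gives convergence, and it remains to prove that $S/S_{\min}\ge c(\nu^{-2+2/L}+L/T)$.

Suppose that $\mathcal L\le\frac1{8L}$. Theorem 2(i) gives $S\ge cL$ and $\nu\le2/\sqrt L$. By (2), $S/S_{\min}\ge c\nu^{-2+2/L}$. This is also at least $cL$, and $T\ge\log2$.

Otherwise, $L\nu^2\ge c$. If $T>2L$, then $\nu>1$ and the claim follows from $S\ge S_{\min}$. If $T\le2L$, then $z\le CT\le CL$ at the limit. Theorem 2(ii) with $x=w^\star/\nu$ gives $S\ge cL^2\nu^2/T$. By (2),

$$S/S_{\min}\ge c\nu^{2/L}L/T .$$

This is at least $cL/T$, because $\nu^{2/L}\ge(c/L)^{1/L}$. It is also at least $c\nu^{-2+2/L}$, because $T\le CL\nu^2$. ∎

### B.6 Proof of Corollary 1

The bounds on $S_{\min}$ and $S(\mathcal W^1)$ follow from (2) and Theorem 1.

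**Initial sharpness.** At $\mathcal A$, we have $\|A_k\cdots A_1\|_{\rm op}\le2$ for $k<L$, and $\|b_k\|\in[\frac12,2]$. The last claim of Lemma 1 and Lemma 4(d) with $H=L$ give $\|A_k\cdots A_{j+1}\|_{\rm op}\le C\sqrt L$ for $1\le j<k<L$.

Let $w'$ and $w''$ be the derivatives of $w$ in a unit direction $(M_1,\dots,M_L)$. Expanding the product gives

$$\|w'\|\le4\sum\|M_k\|\le4\sqrt L,\qquad\|w''\|\le C\sqrt L\Big(\sum\|M_k\|\Big)^2\le CL^{3/2}.$$

The second derivative of $R$ is $2\|w'\|_\Sigma^2+2(w-w^\star)^\top\Sigma w''\le CL^{3/2}$. Varying only $W_1$ also shows that $S(\mathcal A)\ge2\|b_1\|^2\ge1/2$.

**Gradient descent.** Suppose that $S\le1.99/\eta$ along the whole polygonal path. Then $\eta\le4$, and Taylor's formula gives (6). By Lemma 2, the iterates converge to a minimizer with

$$z\le C\big(\log L+(\eta L^2)^{1/3}\big)\le CL .$$

At this minimizer, continuity of $S$ and Theorem 2(ii) yield

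$$1.99\ge\eta S\ge\frac{c\,\eta L^2}{\log L+(\eta L^2)^{1/3}} .$$

This is impossible when $\eta L^2\ge C\log L$ with $C$ large enough. ∎

### B.7 Proof of Theorem 4

Here $\Sigma=1$ and $\theta=\log(L\nu^2)$. Take $w^\star=\nu>0$, the other sign being identical. For $\theta\ge0$, we have $\nu>|w(0)|$. Gradient flow then follows the gradient ascent curve of $w$ issued from $\mathcal A$, until $w=\nu$. This curve does not depend on $\nu$.

Let $\mathcal L(\theta)$ be its length up to that level. Since $K>0$ along the curve, $\mathcal L'(\theta)=\nu/(2\sqrt K)$. We have $S=2K$ at the minimizer, and (2) is an equality. Thus

$$\frac S{S_{\min}}=\frac{\nu^{2/L}}{4L\,\mathcal L'(\theta)^2}. \tag{15}$$

For $\theta\in[1,L]$, we have $\nu^{2/L}\le e$ and $T\le C\theta$. Theorem 1 gives the lower bound on $S/S_{\min}$. Together with (15) and Lemma 2, it also gives

$$L\mathcal L'(\theta)\le C\sqrt\theta,\qquad1+L\mathcal L(\theta)\le C\theta^{3/2}.$$

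We next bound the length from below. Lemma 4(d) with $H=L/z$ shows that $\|a_k\|^2$ and $\|b_k\|^2$ are at most $\exp(2L/H+H^2\ell^2)=e^{3z}$. By (7), $\sqrt L\,\nu\le2z^{3/2}e^{3z}$. Hence $\theta\le Cz$, and so

$$1+L\mathcal L(\theta)\ge c_2\theta^{3/2}$$

for an absolute constant $c_2>0$. If $M$ is a large enough absolute constant,

$$\int_{\theta_0}^{M\theta_0}L\mathcal L'(\theta)\,d\theta\ge c_2(M\theta_0)^{3/2}-C\theta_0^{3/2}\ge\frac{c_2}2(M\theta_0)^{3/2}.$$

The integrand is at most $C\sqrt{M\theta_0}$. It must therefore exceed $\frac{c_2}4\sqrt{M\theta_0}$ on a fraction at least $c$ of the interval. There, (15) gives $S/S_{\min}\le CL/\theta$. ∎

### B.8 Proof of Theorem 5

**First statement.** Condition on the layers before $j$, and let $v$ depend only on them. The rows of $A_j$ are symmetric in law, so $\mathbb E\|\sqrt2D_jA_jv\|^2\le\|v\|^2$. Similarly, $\mathbb E(A_Lv)^2=\|v\|^2/m$. Iterating, and summing over a basis in the case of $b_k$, we get at $\mathcal A$

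$$\mathbb E\|a_k\|^2\le\|x\|^2,\qquad\mathbb Ef(x)^2\le\|x\|^2/m,\qquad\mathbb E\big[\|b_k\|^2\mid A_1,\dots,A_k\big]\le2 .$$

So $\mathbb EK(x)\le2L\|x\|^2$, and $S^{\rm GN}\le\frac2n\sum_iK(x_i)$ has expectation $O(L)$.

The functions $u\mapsto\langle u,x_i\rangle_+$ are linearly independent, since they have kinks along distinct hyperplanes. Hence some one-hidden-layer network $F$ with $n$ neurons interpolates the data. Use it for the first layer, and let the second layer have preactivation $(F,-F,0,\dots,0)$. Propagate this with the block $\frac1{\sqrt2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and read it out with $\frac1{\sqrt2}(1,-1)$. On the data, all $\|a_k\|$ and $\|b_k\|$ are bounded independently of $L$. Thus $S^{\rm GN}\le CL$.

For the rest of the proof, take $e_0=x_1/\|x_1\|$ in Appendix B.3. With probability tending to one:

- the conclusion of Theorem 3 and (10) hold, and $a_{L-1}(x_1)\ne0$ at $\mathcal A$;
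- $\|A_k\|_{\rm op}\le3$ for all $k$;
- at $\mathcal A$, both $\max_i|f(x_i)|$ and $|R-R_0|$ are at most $L^{-3}$.

Note also that $\tau\le\|\mathcal W-\mathcal A\|/\sqrt L+2/L$.

**Second statement.** By Cauchy–Schwarz, $\|\mathcal W(t)-\mathcal A\|^2\le tR(\mathcal A)$. Thus $\tau\le C\sqrt{(1+t)/L}$, which is at most $1$ for $t\le cL$ and $L$ large. If $R\le0.99R_0$, then $\max_i|f(x_i)|\ge c$. Theorem 3 gives the claim.

**Third statement.** Let $t_*$ be the first time at which $\max_i|f(x_i)|=\frac12\min_iy_i$. Let $p=R_0-R$, so that $p$ increases at rate $\|\dot{\mathcal W}\|$ per unit length.

Almost everywhere in time, the flow satisfies

$$\dot W_L=\frac2n\sum_i(y_i-f(x_i))\,a_{L-1}(x_i)^\top,\qquad\langle W_k,\dot W_k\rangle=\langle W_L,\dot W_L\rangle,$$

and the rows of $\dot W_k$ lie in the span of the $n$ vectors $a_{k-1}(x_i)$. Indeed, the backpropagation formula gives these properties for $-\nabla R$ at almost every $\mathcal W$. They pass to limits and convex combinations, hence to the Clarke subdifferential. The second identity is the balancedness property of Du et al. (2018).

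Before $t_*$, all residuals are at least $\frac12\min_iy_i$, and the features have nonnegative entries. Therefore

$$\|\dot{\mathcal W}\|\ge\|\dot W_L\|\ge c\max_i\|a_{L-1}(x_i)\|,\qquad p\le C\|W_L\|\max_i\|a_{L-1}(x_i)\|. \tag{16}$$

While the length is at most $L^{-2}$, the right side of (10) is $1-o(1)$, because $m\ge L^9$. By continuity, $a_{L-1}(x_1)$ cannot vanish during this phase, and so $\|\dot{\mathcal W}\|\ge c$. Unless $t_*$ occurs first, the length reaches $L^{-2}$ in finite time, and from then on $p\ge cL^{-2}$.

Next, $\dot W_k$ has rank at most $n$. For each $k$,

$$\frac d{dt}\|W_L\|^2=2\langle W_k,\dot W_k\rangle\le2\sqrt n\,(3+r_k)\|\dot W_k\| .$$

Average over $k$ and use Cauchy–Schwarz. As long as the length is at most $\sqrt L$, this gives $\frac d{dt}\|W_L\|^2\le C\|\dot{\mathcal W}\|/\sqrt L$, and so $\|W_L\|\le C$. By (16), $\|\dot{\mathcal W}\|\ge cp$.

Thus $p$ grows exponentially with the length, from $cL^{-2}$ to at most $R_0$. The length traveled before $t_*$ is therefore at most $C\log L$. The speed is at least $cL^{-2}$, so $t_*$ is finite. At $t_*$, we have $\tau\le C(\log L)/\sqrt L$, and Theorem 3 gives

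$$S^{\rm GN}\ge cL^{1+\alpha/2}(\log L)^{-\alpha}\ge L^{1+\alpha/3}$$

for $L$ large. ∎

## C Additional related work

**Progressive sharpening.** Sharpening has been analyzed for two-layer linear networks (Wang et al., 2022), quadratic models (Agarwala et al., 2023) and a minimal ReLU classifier (Nguyen et al., 2026). For deep linear networks, Marion and Chizat (2024) treat small initializations, and Yoo et al. (2025) treat balanced networks of width one. In these two cases, on well-conditioned data, the final sharpness is comparable to $S_{\min}$. Here it exceeds $S_{\min}$ by a factor that diverges with depth. Simon et al. (2026) list a quantitative explanation of sharpening in nonlinear networks as an open direction.

**Wide networks at large depth.** Du and Hu (2019) prove convergence of wide linear networks in the lazy regime. They also prove the $O(\sqrt L)$ bound on partial products that we recover in Appendix B.6. Chizat et al. (2024) study the feature-learning limit at infinite width and fixed depth. At initialization, Jelassi et al. (2023) identify the scale $L^{3/2}$ of feature updates. Chizat and Netrapalli (2024) show that these updates have cosine of order $L^{-1/2}$ with the backward pass. Our estimates concern the features themselves and hold uniformly away from the initialization.

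The collapse of unperturbed inputs in deep ReLU networks is classical (see, e.g., Hayou et al., 2019), and (9) is a version that is uniform over weight perturbations. The exponent $2/3$ in Theorem 2 mirrors the exponent $3/2$ in the blow-up of the resolvent of a circular operator (Haagerup et al., 2010).

**Gaussian comparison.** Gordon's inequality has been applied to the injectivity of one ReLU layer (Maillard et al., 2023) and of several (Stojnic, 2024). Versions with several independent matrices, such as Lemma 3, also appear in Akhtiamov et al. (2024). The additional difficulty here is that the forward and backward passes use the same matrices. We handle it by cutting the network at each layer in the linear case, and by conditioning on a reference pass in the ReLU case.
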